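# Sharp bounds on the value of comparing runs in multistart hesitant adaptive search

Claude

*Autonomous unpublished manuscript*

**Abstract** A multistart method can base its restarts on the times at which its runs improve, as Dynamic Multistart Sequential Search (DMSS) does, or it can also compare objective values across runs. We determine what such comparisons are worth for hesitant adaptive search with a continuous range distribution and a bettering probability that does not increase as the incumbent improves. Cost is the expected number of evaluations needed to sample the best $\epsilon$-quantile, and we study its worst-case ratio to the optimal cost. As $\epsilon\to0$, the best rule that sees only improvement times loses a factor $(\kappa+o(1))\ln(1/\epsilon)$, where $\kappa=0.2036\ldots$, even when it is tuned to the search. If the values of each run may be consulted a fixed number $r\ge1$ of times, the factor is asymptotic to the $(r+1)$-fold logarithm of $1/\epsilon$. It is bounded exactly when $r\ge\ln^*(1/\epsilon)-O(1)$. We also give one comparison-based strategy that knows neither the search nor $\epsilon$ and is within a large absolute constant of optimal on this class.

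**Keywords** Restart strategies · Hesitant adaptive search · Records · Lower bounds

## 1 Introduction

A stochastic search that has slowed down can be continued or abandoned. Two kinds of evidence bear on the choice: how often the run has been improving, and how its value compares with the values of other runs. Zabinsky, Bulger and Khompatraporn [16] built DMSS on the first kind. Its decisions depend only on the times of the records within each run. They closed their paper by suggesting that this is probably not computationally optimal, and asked for a method that relates the runs through their values, perhaps by estimating the range distribution.

Experiments support the use of comparisons. The bet-and-run method of Fischetti and Monaci [4] makes several short runs and continues the best one. Friedrich et al. [5] found it effective for stochastic local search, and Weise et al. [14] tested selection rules that use the whole history of each run. Streeter [13] observed large gains over the best fixed run length in hyperparameter tuning. Rele et al. [12] revised DMSS in another direction, adding a test on the size of the improvements within a run.

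On the theoretical side, Luby et al. [11] treated runs of which only success can be observed. They proved that a fixed run length is optimal when the running-time distribution is known, and that ignorance of the distribution costs a logarithmic factor. Kautz et al. [8] allowed further observations. When the law of the observations is known, an optimal strategy is of Gittins index type [3,13]. MetaMax [6], successive halving [7] and Hyperband [9] compare runs repeatedly. Their guarantees concern other, less structured models and carry unbounded overhead factors. Lissovoi et al. [10] proved that bet-and-run helps on a particular family of functions. To our knowledge, no earlier work determines how much a record-based rule must lose, or how often runs must be compared to recover the loss.

We answer both questions for hesitant adaptive search (HAS) [2,15] with a continuous range distribution and a monotone bettering probability. This class contains the power-law model HASPLID on which DMSS is based. We allow a strategy to see all record times, but to inspect the values of each run at most $r$ times. The worst-case ratio of the best achievable cost to the unrestricted optimum is then as follows (Proposition 7).

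| Inspections per run | Worst-case ratio as $\epsilon\to0$ |
|---|---|
| $0$, as in DMSS | $(0.2036\ldots+o(1))\ln(1/\epsilon)$ |
| $1$, as in bet-and-run | $(1+o(1))\ln\ln(1/\epsilon)$ |
| fixed $r\ge1$ | $(1+o(1))$ times the $(r+1)$-fold logarithm of $1/\epsilon$ |
| $r$ depending on $\epsilon$ | bounded if and only if $r\ge\ln^*(1/\epsilon)-O(1)$ |

Here $\ln^*t$ is the number of logarithms needed to bring $t$ down to $1$ or less. The lower bounds hold for adaptive, randomized strategies that know the model and may resume old runs. The upper bounds are attained by fixed schedules of comparisons tuned to the model. Proposition 8 removes the tuning: a constant ratio is attainable with no knowledge of the model and no estimate of the range distribution.

Iterated logarithms also govern the number of adaptive rounds needed to identify the most biased coins, as shown by Agarwal et al. [1]. There the obstacle is sampling noise. Here each inspection is exact, and the obstacle is that a run's position becomes uncertain again as it moves.

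Sections 2 and 3 set out the problem, the model and the unrestricted optimum. Upper bounds are proved in Sect. 4 and matching lower bounds in Sect. 5. Section 6 gives the strategy that needs no tuning.

## 2 Optimization problem

We use the setting of [16]. A measurable function $f$ is to be minimized on a probability space $(S,\mathcal S,\mu)$. Its range distribution $\rho=\mu\circ f^{-1}$ has distribution function $p$, which is assumed continuous. For $\epsilon\in(0,1)$ the target is $\{x\in S:p(f(x))\le\epsilon\}$.

The *level* of an objective value $Y$ is $-\ln p(Y)$. Higher levels are better, and from now on $x,y,z$ denote levels. A run *reaches* $x$ when its level is at least $x$. Sampling the target means reaching
$$L=\ln(1/\epsilon).$$
For $L\ge1$ we write $L_0=L$ and $L_{r+1}=\max\{1,\ln L_r\}$.

## 3 Hesitant adaptive search with limited inspection

Let $b:(0,1]\to[0,1]$ be nondecreasing. One run of the search is the following process, in which each iterate costs one evaluation.

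```
HAS(b; ρ)
    draw Y(0) from ρ
    for k = 1, 2, ...
        with probability b(p(Y(k−1)))
            draw Y(k) from ρ conditioned on (−∞, Y(k−1)]
        otherwise
            Y(k) ← Y(k−1)
```

Put $h(x)=1/b(e^{-x})\in[1,\infty]$. This function is nondecreasing. We take it to be right-continuous, which changes it at only countably many points.

A run starts at a level distributed as a unit exponential variable $\mathcal E$, and each record adds an independent copy of $\mathcal E$. The record levels therefore form a Poisson process of rate one. Given these levels, the wait for the next record at level $x$ is geometric with mean $h(x)$; see [2,15].

We use two consequences. First, the evaluation that first reaches a level $x$ overshoots it by an independent copy of $\mathcal E$. Hence the best level $X$ found in a fixed number of evaluations, however they are shared among runs, satisfies
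$$P[X\ge z]\ge e^{x-z}P[X\ge x]\qquad(z\ge x\ge0).\tag{1}$$

Second, suppose $h\le H<\infty$ on $[0,y)$, and let $\tau$ be the number of further evaluations that a run at level $u<y$ needs to reach $y$. Then $\tau$ is a geometric variable plus an independent compound Poisson sum. A geometric variable of mean $h$ has second moment at most $2h^2$, so
$$E[\tau]=h(u)+\int_u^yh,\qquad \operatorname{Var}\tau\le2H\,E[\tau].\tag{2}$$
For a new run the same variance bound holds, and the mean is
$$A(y)=1+\int_0^yh.$$

A *strategy* spends each evaluation either on starting an independent run or on advancing an existing one. It may randomize and may resume any run, but it cannot copy a run. It is told whether each iterate is a record of its own run. It learns more only by *inspecting* a run, which reveals the exact levels of all iterates of that run so far. In particular, inspections suffice to compare values across runs.

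Let $T$ be the number of evaluations until some run reaches $L$. Let $C_r(h,L)$ be the infimum of $E[T]$ over strategies that inspect each run at most $r$ times. These strategies may depend on $h$ and $L$. We study
$$R_r(L)=\sup_h\frac{C_r(h,L)}{C_\infty(h,L)},$$
where the supremum is over nondecreasing $h\ge1$.

A rule whose decisions use only the order of values within each run makes no inspections. DMSS is such a rule, because the best overall point, which it stores, affects none of its decisions.

We first compute the denominator. The result is an explicit case of the index solutions in [3,13], and we include a direct proof. Let $D$ be the absolutely continuous solution of
$$D'=\min\{D,h\},\qquad D(0)=1.$$
It is strictly increasing, and $D(x)\le\min\{e^x,A(x)\}$. Call a level $x$ *active* if $h(x)<D(x)$.

**Proposition 1** *$C_\infty(h,L)=D(L)$. It is optimal to continue a run at active levels and to restart at all others.*

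*Proof* Let $\varphi(x)=(D(x)-h(x))_+$ for $x<L$, and $\varphi(x)=D(L)$ for $x\ge L$. Since $(e^{-x}D)'=-e^{-x}\varphi$ on $(0,L)$, we have $E[\varphi(x+\mathcal E)]=D(x)$ for $x<L$.

Let $\Phi_t$ be the sum of $\varphi$ over the current levels of all runs after $t$ evaluations. Starting a run increases $\Phi$ by $D(0)=1$ in expectation. Advancing a run at level $x<L$ increases it in expectation by
$$\frac{D(x)-\varphi(x)}{h(x)}=\frac{\min\{D(x),h(x)\}}{h(x)}\le1,$$
with equality at active levels. Thus
$$D(L)P[T\le t]\le E[\Phi_{T\wedge t}]\le E[T\wedge t],$$
which gives $E[T]\ge D(L)$.

For the stated strategy the second inequality is an equality. Also $\Phi_{T\wedge t}\le D(L)$, since abandoned runs have $\varphi=0$. Hence $E[T]\le D(L)$. □

By [16, Proposition 1], HASPLID$(\alpha,\lambda;\rho)$ with $\lambda>0$ is HAS on a transformed range distribution, with $h(x)=e^{\alpha x/\lambda}$. If $\alpha\ge\lambda$, then $D(x)=e^x$ and it is optimal to restart at every evaluation. If $\alpha<\lambda$, then $D=A$ and it is optimal never to restart. Any benefit from inspections must therefore come from searches that depart from an exact power law.

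## 4 Behavior of tournaments

A *tournament with no rounds* is a new run of fixed length. A *tournament with $r$ rounds* executes a fixed number of independent copies of a tournament with $r-1$ rounds. It then compares their output runs, advances the best by a fixed number of iterates (possibly none), and outputs that run.

A tournament has a deterministic cost and inspects each run at most $r$ times. Its output has the best level it has found, so (1) applies. Define
$$B_r(h,x)=\inf\frac{\text{cost}}{P[\text{the output reaches }x]},$$
where the infimum is over tournaments with $r$ rounds. Independent repetition gives $C_r(h,L)\le B_r(h,L)$.

We begin with runs of equal length. Let
$$\kappa=\max_{s\ge1}\left(\frac1s-e^{1-s}\right)=0.2036\ldots$$
The maximum occurs at the root $s=3.51\ldots$ of $s-1=2\ln s$.

**Proposition 2** *For every $\eta>0$ there is a constant $K$ such that, for all nondecreasing $h\ge1$ and all $L\ge0$,*
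$$B_0(h,L)\le\big((1+\eta)\kappa L+K\big)D(L).$$

*Proof* Write $B=B_0(h,L)$ and $g(x)=Be^{x-L}/D(x)$ for $x\in[0,L]$. We must bound $g(L)$. Runs of length one give $g(0)\le1$, and
$$g'=g\,(1-h/D)_+.$$

Fix $N>8$ and put $\theta=1-1/N$ and $\beta=(1+N^{-1/3})/(1-2N^{-1/3})$. Wherever $A$ is finite,
$$g\le4A/D,\qquad\text{and}\qquad g\le\beta A/D\ \text{ if }A\ge Nh.\tag{3}$$
For the first bound at $x$, use runs of length $\lfloor2A(x)\rfloor$, Markov's inequality and (1). For the second, use length $\lfloor(1+N^{-1/3})A(x)\rfloor$, Chebyshev's inequality with (2), and (1).

The set $\{x\in(0,L):h(x)<A(x)\}$ is open, because $h$ is nondecreasing and right-continuous. So is the set of active levels in $(0,L)$, which it contains. Thus $g(L)-g(0)$ is the sum of the increments of $g$ over the components $(w,w')$ of the first set. Since $g$ is nondecreasing, components with $g(w')\le4N$ contribute at most $4N-g(0)$ in total.

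Consider a component with $g(w')>4N$ whose active levels have measure $\sigma>0$. Put $\Lambda=1+w'-w$. We have $h(w)\ge A(w)$, even when $w=0$. So throughout the component
$$A(x)\le A(w)+(x-w)h(x)\le\Lambda h(x).$$
Also $A(w')$ is finite, since $A'<A$ on the component. Next,
$$\left(\frac DA\right)'=\begin{cases}(h/A)(1-D/A)&\text{at active levels,}\\ (D/A)(1-h/A)&\text{at the other levels.}\end{cases}$$
Hence $D/A$ is nondecreasing on the component, and by (3) it is at most $4/g(w')<1/N$. At active levels we therefore have
$$\frac1\Lambda\le\frac hA<\frac DA<\frac1N,\qquad\left(\frac DA\right)'\ge\frac\theta\Lambda.$$
In particular $\Lambda>N$, so $\Lambda\le(w'-w)/\theta$.

Let $v$ be the supremum of the active levels in the component. Integrating from their infimum gives $D(v)/A(v)\ge\theta(1+\sigma)/\Lambda$. The second bound in (3) holds at active levels, and by continuity at $v$. Thus
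$$g(w')=g(v)\le\frac{\beta\,(w'-w)}{\theta^2(1+\sigma)}.\tag{4}$$

For active $x$, let $\sigma(x)$ be the measure of the active levels in $(w,x)$. Let $x'\ge w$ be the left end of the maximal active interval containing $x$. Then $D(x')\le h(x')$, so
$$D(x)\le(1+x-x')h(x)\le(1+\sigma(x))h(x).$$
It follows that
$$\ln\frac{g(w')}{g(w)}\le\int_0^\sigma\left(1-\frac1{1+t}\right)dt=\sigma-\ln(1+\sigma).$$
Together with (4), this gives
$$g(w')-g(w)\le\frac{\beta\,(w'-w)}{\theta^2}\left(\frac1{1+\sigma}-e^{-\sigma}\right)\le\frac{\beta\kappa}{\theta^2}(w'-w).$$
Summing over components yields $g(L)\le4N+\beta\kappa L/\theta^2$. Finally, $\beta/\theta^2\to1$ as $N\to\infty$. □

The next proposition is the source of the iterated logarithms. A run that is behind by a factor $\Gamma$, measured by $D$, can catch up at a cost that is only logarithmic in $\Gamma$.

**Proposition 3** *Given $x\ge0$, let $y$ be the supremum of the active levels in $[0,x]$, with $y=0$ if there are none. Then $D(x)=e^{x-y}D(y)$. Given $\Gamma\ge1$, define $z\le y$ by $D(z)=\max\{1,D(y)/\Gamma\}$. From any level at least $z$, the time $\tau$ that a run needs to reach $y$ satisfies*
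$$E[\tau]\le(1+\ln\Gamma)D(y),\qquad\operatorname{Var}\tau\le2(1+\ln\Gamma)D(y)^2.$$

*Proof* On $(y,x)$ we have $D'=D$, which gives the first claim. For $u<y$ there is an active level $v\in(u,y]$, so $h(u)\le h(v)<D(y)$. Checking active and inactive $u$ separately, we obtain
$$h(u)\le D(y)\frac{\min\{D(u),h(u)\}}{D(u)}.$$
Hence $\int_z^yh\le D(y)\ln(D(y)/D(z))\le D(y)\ln\Gamma$. Now apply (2) with $H=D(y)$. □

**Proposition 4** *For every $\eta\in(0,1)$ there is a constant $K$ such that, for all nondecreasing $h\ge1$, all $r\ge1$ and all $L\ge1$,*
$$B_r(h,L)\le\big((1+\eta)L_r+K\big)D(L).$$

*Proof* Let $\bar R_r$ be the supremum of $B_r(h,x)/D(x)$ over $h$ and $x\le L$. Take a large number $R>\bar R_{r-1}$. Given $h$ and $x\le L$, define $y$ and $z$ by Proposition 3 with $\Gamma=2R\ln R$, and put $m=1+\ln\Gamma$.

Suppose $z>0$. Some tournament with $r-1$ rounds reaches $z$ with a probability $\pi>0$ and costs at most $\pi RD(z)$. Execute $\lceil(\ln R)/\pi\rceil$ copies of it. Together they cost at most $2R\ln R\cdot D(z)=D(y)$, and all miss $z$ with probability at most $1/R$. If $z=0$, a single evaluation meets the same two bounds.

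Advance the best output by $\lfloor(m+m^{2/3})D(y)\rfloor$ iterates. If it had reached $z$, it now misses $y$ with probability at most $2m^{-1/3}$, by Proposition 3 and Chebyshev's inequality. Using (1) and $D(x)=e^{x-y}D(y)$, we find
$$\bar R_r\le\frac{1+m+m^{2/3}}{1-1/R-2m^{-1/3}}.$$
The right side is $(1+o(1))\ln R$ as $R\to\infty$. So there is a constant $K'$, depending only on $\eta$, with
$$\bar R_r\le(1+\eta)\ln\bar R_{r-1}+K'.$$

By Proposition 2, $\bar R_0\le cL$ for a constant $c\ge1$. Enlarge $c$ until $c\ge2+2\ln c+K'$. Induction on $r$ then gives
$$\bar R_r\le(1+\eta)L_r+2\ln c+K'\le cL_r.\qquad\square$$

## 5 A staircase search

We now construct a search whose mean waiting time is constant on each of a sequence of long steps. On each step, a run is worth continuing only if it lands near the far end. Waiting times within a step do not reveal where the run has landed.

Fix $s>1$ and put $q=e^{s-1}/s>1$. For large $L$ let $M=\lfloor\ln L/(2\ln q)\rfloor$. Divide $[0,L)$ into consecutive *steps* $[x_{i-1},x_i)$ of lengths
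$$\ell_i=\ell\,q^{i-M},\qquad i=1,\ldots,M,$$
where $\ell$ is chosen so that the lengths sum to $L$. Then
$$\ell\ge(1-1/q)L,\qquad\ell_1\ge(1-1/q)\sqrt L.$$
The *staircase* is the search with
$$h(x)=H_i:=e^{x_i}/\ell_i\qquad(x_{i-1}\le x<x_i),$$
and $h=H_M$ from $L$ onward. We take $L$ large enough that $M\ge1$ and $\ell_1\ge\max\{4,\ln q\}$. Then $H_1\ge1$ and $H_i/H_{i-1}=e^{\ell_i}/q\ge1$, so $h$ is nondecreasing.

**Proposition 5** *For the staircase with $s$ fixed, $D(L)\le(s+o(1))e^L/\ell$ as $L\to\infty$.*

*Proof* Put $s_i=D(x_i)/H_i$. Since $D(x)\le e^x$, we have $s_i\le\ell_i$. On the first step, $D$ grows exponentially until it equals $H_1$, at distance $\ln\ell_1$ from $x_1$. It then grows with slope $H_1$, so $s_1=1+\ln\ell_1$.

On step $i\ge2$, we have $D(x)=qs_{i-1}H_ie^{x-x_i}$ until $D$ equals $H_i$. This occurs at distance $\ln(qs_{i-1})$ from $x_i$, which is within the step because $1\le qs_{i-1}\le\ell_i$. Therefore
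$$s_i=1+\ln(qs_{i-1})=s+\ln(s_{i-1}/s)\le s+(s_{i-1}-s)/s.$$
Hence $s_M\le s+s^{1-M}(1+\ln L)=s+o(1)$. □

For the lower bound we charge each run separately, as in [11] and [13, Lemmas 2 and 3]. The main task is to bound what one more inspection is worth to a single run. Let $\Psi(u)=e^{u-1}-u$ for $u\ge1$, and $\Psi(u)=0$ for $0\le u\le1$. This function is nondecreasing.

**Proposition 6** *Suppose that $0<u_0\le u_1\le\cdots\le u_r\le\ell(1-2/\ell_1)$ and that*
$$u_j\ge u_0+\sum_{k\ge0}q^k\,\Psi(q^{-k}u_{j-1})\qquad(1\le j\le r).\tag{5}$$
*Then the staircase has $C_r(h,L)\ge W:=u_0e^L/\ell$. Moreover, suppose a strategy with at most $r$ inspections per run may terminate, and samples the target with probability at least $1-\delta$. Then its expected number of evaluations is at least $(1-\delta)W$.*

*Proof* Consider a game played with one run. The player pays $1$ per evaluation, may stop at any time, and receives $W$ on reaching $L$. We help the player by always revealing which step contains the current level.

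Let $w_{i,j}$ be the supremum of the expected net gain when the run starts, free of charge, at level $x_i+\mathcal E$ and $j$ inspections are available. This quantity is nonnegative and nondecreasing in $j$, and $w_{M,j}=W$. Set $w_{i,-1}=0$.

Fix $i\ge1$ and $j\ge0$, and put $a=w_{i,j}/H_i$ and $a'=w_{i,j-1}/H_i\le a$. We claim that
$$a\le\ell_i-2\quad\Longrightarrow\quad w_{i-1,j}\le H_ie^{-\ell_i}\big(a+\Psi(a')\big).\tag{6}$$

To prove this, measure gains in units of $H_i$. An evaluation on step $i$ costs $1/H_i$ and gives a record with probability $1/H_i$. So the expected cost on this step equals the expected number of records bought there. When the run first reaches $x_i$, its overshoot is exponential and independent of the past. The rest of the game is then worth at most $a$, and at most $a'$ if an inspection has been used.

*After the first inspection on the step.* Put $\chi(d)=(a'-1-d)_+$ for $d>0$, and $\chi(d)=a'$ for $d\le0$. For $d>0$,
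$$E[\chi(d-\mathcal E)]=e^{-d}\left(a'+\int_0^de^t\chi(t)\,dt\right).$$
This equals $a'-d$ when $d\le a'-1$, and it is at most $1$ otherwise. In both cases it is at most $\chi(d)+1$. Thus $\chi(x_i-\text{level})$ minus the accumulated cost is a supermartingale until the run leaves the step. Since $\chi\ge0$, an inspected run at distance $d$ below $x_i$ is worth at most $\chi(d)$, even if its level stays visible for the rest of the step. Note also that $\int_0^\infty e^t\chi(t)\,dt=\Psi(a')$.

*Before the first inspection.* Let $\xi_1<\xi_2<\cdots$ be the starting level and the later record levels, measured from $x_{i-1}$. Let $N$ be the number of them below $\ell_i$. The waiting times on the step can be generated in advance, independently of the $\xi_n$.

These waiting times and the player's randomization determine a number $k\in\{0,1,\ldots,\infty\}$. It is the number of records that the player buys before first inspecting or stopping, provided the run remains on the step. Thus $k$ is independent of the $\xi_n$, and $\min\{N,k\}$ records are actually bought in this phase. The expected net gain is therefore at most an average of the numbers
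$$V_k=aP[N\le k]+E[\chi(\ell_i-\xi_{k+1});\,N>k]-E[\min\{N,k\}].$$
Direct integration gives $V_0\le e^{-\ell_i}(a+\Psi(a'))$.

For $k\ge1$ let $Z=\min\{\xi_{k+1},\ell_i\}$, with $\xi_\infty=\infty$. Since $a'\le a\le\ell_i-2$, the first two terms of $V_k$ sum to at most
$$E[(Z-2)_+]=E[Z]-E[\min\{Z,2\}].$$
Optional stopping for the Poisson process gives
$$E[Z]=E[\min\{N,k+1\}]\le E[\min\{N,k\}]+1.$$
Also $E[\min\{Z,2\}]\ge E[\min\{\xi_2,2\}]=2-4e^{-2}>1$. Hence $V_k<0$, and (6) follows.

*Combining the steps.* Put $v_{i,j}=\ell e^{-x_i}w_{i,j}$, so that $v_{M,j}=u_0$ and $a=q^{i-M}v_{i,j}$. The hypothesis of (6) holds whenever $v_{i,j}\le u_r$, and its conclusion reads
$$v_{i-1,j}\le v_{i,j}+q^{M-i}\,\Psi(q^{i-M}v_{i,j-1}).$$
For $j=0$ this gives $v_{i,0}\le u_0$ for all $i$. For $j\ge1$, induction on $j$ and downward induction on $i$ give
$$v_{i,j}\le u_0+\sum_{0\le k<M-i}q^k\,\Psi(q^{-k}u_{j-1})\le u_j.$$
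In particular $w_{0,r}\le u_r/\ell<1$. Starting a run costs $1$. So every way of handling one run with at most $r$ inspections satisfies
$$W\,P[\text{the run reaches }L]\le E[\text{evaluations spent on the run}].\tag{7}$$

*Combining the runs.* Stop a given strategy when it terminates or first reaches $L$. Condition on its internal randomness and on the complete trajectories of all runs except the $n$th. Its treatment of the $n$th run is then a way of playing the game, so (7) applies to that run. Removing the conditioning and summing over $n$ proves both assertions. □

We can now prove the main result.

**Proposition 7** *For HAS with a continuous range distribution and nondecreasing $b$, the following hold.*

(a) *$R_0(L)=(\kappa+o(1))L$ as $L\to\infty$.*

(b) *For every $\eta\in(0,1)$ there is a constant $K_\eta$ such that, for all $r\ge1$ and $L\ge1$,*
$$(1-\eta)L_r-K_\eta\le R_r(L)\le(1+\eta)L_r+K_\eta.$$

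(c) *If $r$ depends on $L$, then $R_r(L)$ stays bounded as $L\to\infty$ if and only if $r\ge\ln^*L-O(1)$.*

*Proof* The upper bounds follow from Propositions 1, 2 and 4.

For the lower bound in (a), apply Proposition 6 with $u_0=\ell(1-2/\ell_1)$. By Proposition 5,
$$R_0(L)\ge(1-o(1))\frac\ell s\ge(1-o(1))\frac{1-1/q}{s}L=(1-o(1))\left(\frac1s-e^{1-s}\right)L.$$
Choose the maximizing $s$.

For (b), choose $s>1$ with $1/s>1-\eta$. By Proposition 5 there is an $L_*$ such that, for $L\ge L_*$, the staircase is defined and $D(L)\le e^L/((1-\eta)\ell)$.

There is a constant $c=c(q)\ge1$ with
$$u+\sum_{k\ge0}q^k\,\Psi(q^{-k}u)\le ce^u\qquad(u\ge1).$$
Indeed, the term with $k=0$ is at most $e^u$. At most $\ln u/\ln q$ other terms are nonzero, and each is at most $ue^{u/q}$.

Choose $K\ge1$ with $ce^{-K}\le(1-1/q)/2$, and suppose that $L\ge L_*$ and $L_r\ge2K$. Then $L_j=\ln L_{j-1}\ge2K$ for $1\le j\le r$. Put
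$$u_j=L_{r-j}-K\quad(0\le j<r),\qquad u_r=\ell/2.$$
For $1\le j\le r$,
$$ce^{u_{j-1}}=ce^{-K}L_{r-j}\le\tfrac12(1-1/q)L_{r-j}\le u_j.$$
So the $u_j$ increase and satisfy (5). Also $u_r\le\ell(1-2/\ell_1)$, because $\ell_1\ge4$. Proposition 6 gives $R_r(L)\ge(1-\eta)(L_r-K)$. In the remaining cases $L_r\le\max\{L_*,2K\}$, and the lower bound is trivial once $K_\eta$ exceeds this constant.

Finally, by (a) and (b), $R_r(L)$ is bounded exactly when $L_r$ is bounded. This is equivalent to $r\ge\ln^*L-O(1)$. □

The proof of (a) shows that, on the staircase, every rule based on record times has expected cost at least $(1-o(1))/\epsilon$, which is the cost of pure random search. For the maximizing $s$, inspections reduce the cost to $(1+o(1))/(\kappa\epsilon\ln(1/\epsilon))$. Also, no rule based on record times has a better worst-case ratio, to leading order, than optimally tuned runs of equal length.

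## 6 Self-tuning tournament search

The tournaments of Sect. 4 depend on $h$ and $L$. We now select tournaments by experiment, using comparisons only.

For a tournament $\mathcal P$, let $X_{\mathcal P}$ be its output level. Let $8\mathcal P$ be the tournament that outputs the best of eight independent copies of $\mathcal P$. Consecutive selections with no iterates between them count as one round, since they need only one inspection of each run.

A *contest* of odd size $m$ executes each of two tournaments $m$ times. The winner is the tournament whose median output is better. In Fig. 1, each assignment defines a tournament, and every execution uses fresh runs.

```
STS
for epoch n = 1, 2, ...
    r ← ln* n
    let P(j,k) be a single evaluation whenever j = −1 or k ≤ 0
    for j = 0, ..., r
        for k = 1, ..., n − 2(r − j)
            Q(j,k) ← P(j−1,k−2) followed by 7·8^(k−1) further iterates
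            hold a contest of size 8(n − k) + 49 between Q(j,k) and 8P(j,k−1)
            if Q(j,k) wins
                P(j,k) ← 8Q(j,k)
            otherwise
                P(j,k) ← 8P(j,k−1)
    execute P(r,n) twice
```

**Fig. 1** Self-tuning tournament search (STS)

**Proposition 8** *There is an absolute constant $C$ such that, for every continuous $\rho$, every nondecreasing $b$ and every $\epsilon\in(0,1)$, STS satisfies*
$$E[T]\le C\cdot C_\infty(h,L).$$
*During its first $t$ evaluations it inspects no run more than $1+\ln^*t$ times.*

*Proof* Write $\mathcal P_{j,k}$ and $\mathcal Q_{j,k}$ for the tournaments of epoch $n$. By induction, $\mathcal Q_{j,k}$ has at most $j$ rounds and costs at most $8^k$. Likewise $\mathcal P_{j,k}$ has at most $j+1$ rounds and costs at most $8^{k+1}$.

A contest adds one inspection to each output of $\mathcal Q_{j,k}$, and none to the outputs of $8\mathcal P_{j,k-1}$. So no run of epoch $n$ is inspected more than $1+\ln^*n$ times. Evaluation $t$ belongs to an epoch $n\le t$, which proves the second assertion.

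At most $d+1$ contests in epoch $n$ have $n-k=d$. The epoch therefore costs at most
$$16\cdot8^n+9\sum_{d\ge0}(d+1)(8d+49)8^{n-d}\le620\cdot8^n.$$

*Fair contests.* Call a contest *fair* if, for every $x$,
$$P[X_{\rm loser}\ge x]\ge3/4\quad\Longrightarrow\quad P[X_{\rm winner}\ge x]\ge1/4.$$
Output levels have continuous distributions. A contest is fair if each of the two distribution functions, evaluated at its own sample median, lies in $(1/4,3/4)$. By Hoeffding's inequality this fails with probability at most $4e^{-m/8}$, given all earlier contests. So all contests in an epoch are fair except with probability at most
$$4\sum_{d\ge0}(d+1)e^{-d-6}<0.025.$$
Fix outcomes for which they are all fair. The probabilities below refer to fresh executions of the resulting tournaments.

*Good tournaments.* Call $\mathcal P$ *$x$-good* if
$$P[X_{\mathcal P}<z]\le\exp(-2e^{x-z})\quad\text{for all }z\ge x.$$
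An $x$-good tournament $\mathcal P$ reaches $x$ with probability at least $1-e^{-2}>3/4$. It is $x'$-good for all $x'\le x$, and $8\mathcal P$ is $(x+\ln8)$-good. By (1), if any tournament $\mathcal P$ reaches $x$ with probability at least $1/4$, then $8\mathcal P$ is $x$-good.

Fairness now has two consequences.

(i) If $8\mathcal P_{j,k-1}$ is $x$-good, then so is $\mathcal P_{j,k}$. This is immediate if $8\mathcal P_{j,k-1}$ wins. Otherwise $\mathcal Q_{j,k}$ reaches $x$ with probability at least $1/4$, so $8\mathcal Q_{j,k}$ is $x$-good.

(ii) If $\mathcal Q_{j,k}$ reaches $y$ with probability at least $3/4$, then $\mathcal P_{j,k+1+i}$ is $(y+i\ln8)$-good for every $i\ge0$ for which it is defined. Indeed, whichever tournament wins, $\mathcal P_{j,k}$ reaches $y$ with probability at least $1/4$. So $8\mathcal P_{j,k}$ is $y$-good, and (i) applies repeatedly.

*The main induction.* Put $\Gamma_{-1}=8^n$ and $\Gamma_j=2^{12}(1+\ln\Gamma_{j-1})$. We show by induction on $j\ge0$ that, for each pair $(j,k)$ visited by the loops,
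$$\Gamma_jD(x)\le8^k\quad\Longrightarrow\quad\mathcal P_{j,k}\text{ is }x\text{-good}.\tag{8}$$

Take $y$ and $z$ from Proposition 3 with $\Gamma=\Gamma_{j-1}$. Let $k_0$ be the least integer with
$$8^{k_0}\ge64(1+\ln\Gamma_{j-1})D(y).$$
Then $k_0\ge3$, and $8^{k_0+1}<\Gamma_jD(y)\le8^ke^{y-x}$. Hence $k>k_0+1$ and $y+(k-k_0-1)\ln8\ge x$. By (ii), it suffices to show that $\mathcal Q_{j,k_0}$ reaches $y$ with probability at least $3/4$.

Its first part, $\mathcal P_{j-1,k_0-2}$, reaches $z$ with probability at least $1-e^{-2}$. This is trivial if $z=0$, which is always the case when $j=0$. Otherwise $\Gamma_{j-1}D(z)=D(y)\le8^{k_0-2}$, and the induction hypothesis applies.

There remain at least $56(1+\ln\Gamma_{j-1})D(y)$ iterates. By Proposition 3 and Markov's inequality, a run that has reached $z$ then misses $y$ with probability at most $1/56$. Since $e^{-2}+1/56<1/4$, this proves (8).

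*The expected cost.* We have $\Gamma_0\le2^{16}n$. If $\Gamma_{j-1}\le2^{16}u$ with $u\ge1$, then $\Gamma_j\le2^{16}\max\{1,\ln u\}$. Thus $\Gamma_r\le2^{16}$ for $r=\ln^*n$.

Let $n_0$ be the least integer with $8^{n_0}\ge2^{16}D(L)$. By (8), each epoch $n\ge n_0$ misses the target with probability at most $0.025+e^{-4}<1/16$. The epochs are independent, so
$$E[T]\le620\cdot8^{n_0}\left(\frac17+\sum_{i\ge0}\frac{8^i}{16^i}\right)\le2^{30}D(L).$$
Proposition 1 completes the proof. □

## 7 Conclusion

For hesitant adaptive search with a monotone bettering probability, the suspicion raised in [16] is correct. Any rule that, like DMSS, uses only record times can be forced to lose a factor $(\kappa+o(1))\ln(1/\epsilon)$, and this constant is exact. Each additional inspection per run replaces the worst-case loss by its logarithm, to leading order. About $\ln^*(1/\epsilon)$ inspections per run are necessary and sufficient for a bounded loss. A bounded loss is also attainable from comparisons alone, without knowledge of the range distribution, the bettering probability or $\epsilon$.

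These are worst-case results for an idealized model. The loss vanishes under an exact power law, and we have not measured it for particular heuristics. The constant in Proposition 8 was not optimized and is far too large to be a practical guarantee. Its best value remains open, as does the corresponding hierarchy for strategies that may copy a run.
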